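# The Jordan center and the height of random increasing trees with arbitrary weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fuchs and Yu computed how often the rumor center is the rumor source in the three grown simple families of random increasing trees. In this paper, we allow every simple family, with no regularity condition on the weights. We study the other classical source estimator, the Jordan center, together with the height. We prove that, as the size $n$ tends to infinity, the distance between the Jordan center and the source obeys an exponential tail bound whose constants do not depend on the family. The same bound holds for the deviation of the height from its conditional median, given the out-degree of each node. Moreover, we determine the height up to $o(\ln n)$, in probability, by an explicit formula in the out-degrees. In particular, every family with unbounded degrees has height at most $(e+o(1))\ln n$ with high probability, and recursive trees attain this bound. All results are derived from results on uniform increasing trees with prescribed out-degrees and a positive proportion of leaves.

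## 1 Introduction and Results

The rumor source detection problem of Shah and Zaman [24] asks for the first node of a growing tree of which only the shape is observed. For recursive trees, it goes back to Haigh [17]. Fuchs and Yu [16] found the detection probability of the rumor center for $d$-ary trees, recursive trees and generalized plane-oriented recursive trees (PORTs). These are the three *grown* simple families of increasing trees. For further results on such models, see [3, 10, 14].

A second widely used estimator is the Jordan center; see Zhu and Ying [25] and, for recursive trees, the leaf stripping algorithm of [1]. Whereas the rumor center balances the sizes of the branches, the Jordan center balances their heights. Its analysis therefore requires control of heights up to an additive constant. The following is known about the height of increasing trees.

- *First order.* The height is asymptotic to a constant times $\ln n$ for the grown families (Devroye [11, 12], Pittel [21]) and for families with bounded degrees (Broutin, Devroye, McLeish and de la Salle [9], Drmota [13]).
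- *Bounded fluctuations.* These were proved for binary search trees by Reed [22], for several classes of increasing trees by Drmota [13], and with precise centering for recursive and preferential attachment trees in [4, 20].

These works rely on explicit generating functions, a tree evolution process, or a limit law for the subtree sizes. A general simple family offers none of these, and we know of no earlier result on the height or the Jordan center that covers arbitrary weights. Our aim is to provide such results. We first give the definitions.

**Jordan Center.** The eccentricity of a node in a tree is its largest distance to another node. Thus the height of a rooted tree is the eccentricity of its root.

**Definition 1.1.** A node of minimal eccentricity is called a *Jordan center*.

A tree has one or two Jordan centers. They can be found by repeatedly deleting all leaves, without knowledge of the random model. (Some authors use the name "Jordan centrality" for the size of the largest branch, which leads to the rumor center instead.)

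**Simple Families of Increasing Trees.** An increasing tree of size $n$ is a rooted ordered tree on the nodes $1,\dots,n$ in which every child is larger than its parent. The root $1$ is the rumor source. We write $d_i$ for the out-degree of node $i$ and call $(d_1,\dots,d_n)$ the *degree word*. Its decreasing rearrangement $D_1\ge\dots\ge D_n$ is the *degree list*.

Following Bergeron, Flajolet and Salvy [6], fix weights $\varphi_i\ge 0$ with $\varphi_0>0$ and $\varphi_i>0$ for some $i\ge2$. Give each tree the weight $\prod_i\varphi_{d_i}$, let $\tau_n$ be the total weight of the trees of size $n$, and choose one of them with probability proportional to its weight. Limits are taken along those $n$ with $\tau_n>0$. Nothing else is assumed; in particular, $\varphi(z)=\sum_i\varphi_iz^i$ may have radius of convergence $0$. The family has *unbounded degrees* if infinitely many weights are positive.

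**Results.** Let $H_n$ be the height, and let $J_n$ be the largest distance between the source and a Jordan center. Let $m_n$ be the smallest median of the conditional law of $H_n$ given the degree word.

**Theorem 1.2.** *There is an absolute constant $C$ such that the following holds for every simple family and every $K\ge0$.*

*(a) (Jordan Center)* $\displaystyle\limsup_{n\to\infty}P(J_n\ge K)\le Ce^{-K/120}$.

*(b) (Fluctuations of the Height)* $\displaystyle\limsup_{n\to\infty}P(|H_n-m_n|\ge K)\le Ce^{-K/120}$.

To describe the size of the height, set
$$\alpha(\gamma)=\inf_{\theta>0}\frac{1+\gamma(e^\theta-1)}{\theta}\qquad(\gamma\ge0).$$
This function is continuous, concave and strictly increasing, with $\alpha(0)=0$ and $\alpha(1)=e$. For a non-decreasing Lipschitz function $\lambda$ on $[0,1]$ with least concave majorant $\hat\lambda$, put
$$\Psi(\lambda)=\int_0^1\alpha\big(\hat\lambda'(x)\big)\,dx .$$
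Finally, let $A(i)=D_1+\dots+D_i$, interpolate linearly between integers, and define
$$\lambda_n(x)=\frac{\ln\big(A(n^x)/D_1\big)}{\ln n}\qquad(0\le x\le1).$$
Since $A$ is non-decreasing and concave with $A(0)=0$, the function $\lambda_n$ is non-decreasing and $1$-Lipschitz, with $\lambda_n(0)=0$. Below, "whp" means with probability $1-o(1)$.

**Theorem 1.3.** *Consider any simple family. All limits are in probability.*

*(a) (Bounded Degrees) If $d$ is the largest index with $\varphi_d>0$, then $H_n/\ln n\to\alpha(d/(d-1))$.*

*(b) (Unbounded Degrees) If the degrees are unbounded, then*
$$\frac{H_n}{\ln n}-\Psi(\lambda_n)\to0 .$$
*In particular, with $\gamma_n=1-\ln D_1/\ln n$, we have whp*
$$e\gamma_n-o(1)\le\frac{H_n}{\ln n}\le\alpha(\gamma_n)+o(1)\le e+o(1).$$

*(c) (Families with an Exponent) If $\tau_n/n!=\rho^{-n}n^{\gamma-2+o(1)}$ for some $\rho>0$ and real $\gamma$, then $H_n/\ln n\to\alpha(\max(\gamma,0))$.*

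**Remark 1.4.** Part (a) is the known result of [9, 13]; it is included because it comes out of the same proof. The grown families satisfy the hypothesis of (c), with $\gamma=d/(d-1)$ for $d$-ary trees, $\gamma=1$ for recursive trees and $\gamma=1-1/r$ for generalized PORTs with parameter $r$. This gives the familiar constants $\alpha(2)=4.311\ldots$, $\alpha(1)=e$ and $\alpha(1/2)=1.795\ldots$. By (b), a family with unbounded degrees has height $(e+o(1))\ln n$ whp if and only if its maximal degree is $n^{o(1)}$ whp.

**Remark 1.5.** In general, $m_n$ and $\Psi(\lambda_n)$ cannot be replaced by deterministic numbers. Section 5 gives a family for which, along a subsequence, the height is $1$ with probability $1/2$ and at least $2\ln n$ with probability $1/2-o(1)$. By Theorem 1.2, the Jordan center stays close to the source even then.

Both theorems will follow from a result on trees with prescribed degrees. Fix a sequence of degree lists whose sizes $n$ tend to infinity, and choose a tree uniformly among the increasing trees with the given list. We call an integer $d\ge2$ *abundant* if
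$$\liminf_{n\to\infty}\frac1n\sum_{i:\,D_i\ge d}D_i>0 .$$
The number of leaves is $1+\sum_{D_i\ge2}(D_i-1)$. Hence $2$ is abundant if and only if the proportion of leaves stays bounded away from $0$.

**Theorem 1.6 (Prescribed Degrees).** *Assume that $2$ is abundant.*

*(a) Both bounds of Theorem 1.2 hold, with the same absolute constant.*

*(b) If $d$ is abundant, then $H_n\le(\alpha(d/(d-1))+o(1))\ln n$ whp. If also $D_1=d$ for all $n$, then $H_n/\ln n\to\alpha(d/(d-1))$ in probability.*

*(c) If every $d\ge 2$ is abundant, then $H_n/\ln n-\Psi(\lambda_n)\to0$ in probability.*

Some assumption on the leaves is needed, as the degree list of a path shows.

Several of our tools have precedents. Conditioning on the degrees to handle arbitrary weights was used for simply generated trees by Addario-Berry and Donderwinkel [2]. Building a growing tree backwards as a coalescent is a known device; see, e.g., [5]. Lemma 3.2 below is inspired by the tightness arguments of Bramson and Zeitouni [8] and Fang [15]. Concave majorants and variational problems of the kind behind $\Psi$ occur for inhomogeneous branching random walks [7, 19], and $\alpha(\gamma)$ occurs for weighted recursive trees [23].

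The paper is organized as follows. In Section 2, we study the order in which prescribed degrees appear. Section 3 proves part (a) of Theorem 1.6, and Section 4 proves parts (b) and (c). In Section 5, we deduce Theorems 1.2 and 1.3.

## 2 Degree Words

In Sections 2–4, the degree list is prescribed. Put
$$T_i=d_1+\dots+d_i,\qquad S_i=T_i-i+1 .$$
Deleting the nodes $1,\dots,i$ leaves a forest $F_i$ of $S_i$ trees. Thus $1\le S_i\le\min(T_i,n-i)$ for $1\le i<n$.

The forest $F_{i-1}$ arises from $F_i$ by choosing $d_i$ of its trees, in order, and making them the subtrees of node $i$. We call this *step $i$*. It can be carried out in $S_i!/(S_{i-1}-1)!$ ways. Multiplying over $i$, we see that a rearrangement of the degree list is the degree word of exactly
$$\prod_{i=1}^{n-1}\max(S_i,0)\tag{2.1}$$
trees. So the probability of a word is proportional to (2.1). Given the word, the choices in steps $n,n-1,\dots,1$ are successively uniform.

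Set $p_i=d_i/S_i$ for $i<n$, $p_n=0$, and $\Lambda(y)=\sum_{i\le y}p_i$. In step $i$, the tree containing a given node $v>i$ is chosen with probability $p_i$, whatever happened before. Hence, given the word,
$$\text{the events }\{i\text{ is an ancestor of }v\},\ i<v,\text{ are independent with probabilities }p_i .\tag{2.2}$$
Moreover, $S_{i-1}/S_i=1-(d_i-1)/S_i$. For $1\le i<n$ this gives
$$0\le\ln\frac{S_i}{S_{i-1}}+\frac1{S_i}-p_i\le\Big(\frac{d_i-1}{S_i}\Big)^2,\tag{2.3}$$
where the upper bound requires $|d_i-1|\le S_i/2$.

The product (2.1) favors words in which large degrees come early. The next lemma makes this precise. For $s<t$ with $d_s<d_t$, put
$$Q_{s,t}=\prod_{j=s}^{t-1}\Big(1+\frac{d_t-d_s}{S_j}\Big).$$

**Lemma 2.1.** *Let $y>0$.*

*(a) For $s<t$, we have $P(d_s<d_t,\ Q_{s,t}\ge y)\le1/y$.*

*(b) Let $(s_r,t_r)$, $1\le r\le m$, be disjoint pairs of positions with $s_r<t_r$. Let $B>0$ be a function of the word which is unchanged when the entries of any one pair are exchanged. Then*
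$$P\Big(\sum_{r=1}^m\big(\min(d_{t_r},B)-\min(d_{s_r},B)\big)\ge yB\sqrt m\Big)\le e^{-y^2/2}.$$

*Proof.* Exchanging $d_s$ and $d_t$ is an injective map on words. If $d_s<d_t$, it multiplies (2.1) by $Q_{s,t}$. This gives (a).

For (b), condition on the orbit of the word under the $m$ exchanges. Identify the orbit with a discrete cube, with one coordinate for each pair of unequal entries; the coordinate is $1$ if the larger entry comes first. On this cube, (2.1) is non-decreasing and the event in (b) is decreasing. By Harris' inequality, the event is at most as likely as under the uniform measure. Under that measure the summands are independent, symmetric and bounded by $B$, so Hoeffding's inequality applies. ∎

Let $G_k$ be the event that
$$d_i\le\frac{T_i}{i}\ln^2i\quad\text{and}\quad\frac{T_j}{j}\le\frac{4T_i}{i}\qquad\text{for all }k\le i\le j\le n .$$
Throughout, $k_0$ is a sufficiently large absolute constant.

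**Lemma 2.2.** *For every degree list and every $k\ge k_0$, we have $P(G_k)\ge1-1/k$.*

*Proof.* Suppose that $d_i>(T_i/i)\ln^2i$. At most $2i/\ln^2i$ earlier entries are at least $d_i/2$. So at least $i/4$ positions $s\le i/2$ have $d_s<d_i/2$. Since $S_j\le T_i$ for $1\le j<i$, each of them satisfies
$$Q_{s,i}\ge\Big(1+\frac{\ln^2i}{2i}\Big)^{i/2}\ge e^{(\ln^2i)/8}.$$
Summing Lemma 2.1(a) over $s\le i/2$ shows that the supposed event has probability at most $2e^{-(\ln^2i)/8}$.

Next, put $d_t=0$ for $t>n$. For $k\le i<n$, apply Lemma 2.1(b) to the pairs $(r,i+r)$ with $r\le\min(i,n-i)$, taking $B=T_{2i}\ln^2(2i)/i$ and $y=\ln i$. If the first condition of $G_k$ holds, then $d_t\le B$ for $i<t\le2i$. Hence, outside an event of probability $e^{-(\ln^2i)/2}$,
$$T_{2i}\le2T_i+T_{2i}\frac{\ln^3(2i)}{\sqrt i}.$$
For $i\ge n$ this is trivial. Iterating gives $T_{2^ri}\le2^{r+1}T_i$ for all $r\ge0$ and $i\ge k$. Choosing $r$ with $j\le2^ri<2j$ yields the second condition of $G_k$. The exceptional probabilities sum to at most $1/k$. ∎

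We now show that small degrees are rare at the beginning of the word, unless the average degree there is already large.

**Lemma 2.3.** *Let $d$ be abundant, and fix $0<\eta\le1/2$ and $L\ge1$. There is a sequence $\varepsilon_n\to0$ such that the following holds whp. Whenever $G_k$ occurs, $k\le i\le n^{1-\eta}$ and $T_i\le Li$, at most $\varepsilon_ni$ of the entries $d_1,\dots,d_i$ are less than $d$.*

*Proof.* Choose $\delta>0$ with $\sum_{D_i\ge d}D_i\ge\delta n$ for large $n$. Put $i_1=\lfloor n^{1-\eta}\rfloor$ and $i_2=\lfloor\delta n/(8L)\rfloor$. The conditions in the lemma imply the event
$$E=\{T_j\le4Lj\text{ and }d_j\le4L\ln^2n\text{ for all }i_1\le j\le n\}.$$
On $E$ we have $T_{i_2}\le\delta n/2$. So at least $\delta n/(8L\ln^2n)$ positions $t>i_2$ have $d_t\ge d$. If $s\le i_1$ and $d_s<d$, then for each such $t$ and large $n$,
$$Q_{s,t}\ge\prod_{j=i_1}^{i_2}\Big(1+\frac1{4Lj}\Big)\ge n^{\eta/(5L)}.$$
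Summing Lemma 2.1(a) over $t$ gives $P(E,\ d_s<d)\le n^{-\eta/(6L)}$. By Markov's inequality, whp either $E$ fails or
$$\sum_{s\le i_1,\ d_s<d}\frac1s\le\varepsilon_n:=n^{-\eta/(7L)}.$$
This implies the claim for all $i\le i_1$ at once. ∎

The next lemma treats the rest of the word. Put $\ell=\lfloor n/\ln^4n\rfloor$.

**Lemma 2.4.** *Let $2$ be abundant. There is a $\beta>0$, depending on the sequence of lists, such that whp:*

*(a) $d_i=0$ for $i\ge n-n^{2/5}$, and $\sum_{j=1}^{\ell}d_{n-j}/j\le1/\ln n$;*

*(b) $S_i\ge\beta\min(i,n-i)$ for $\sqrt n\le i<n$.*

*Proof.* Let the number of leaves be at least $\delta n$. We may assume $G_{\lceil\sqrt n\rceil}$, which gives $d_i\le2\ln^2n$ for $i\ge n/2$.

(a) At least $\delta n/3$ leaves have positions $s\le(1-\delta/2)n$. Suppose that $j\le\ell$ and $d_{n-j}>0$. Since $S_r\le n-r$, each of these leaves satisfies
$$Q_{s,n-j}\ge\frac{n-s+1}{j+1}\ge\frac{\delta n}{2(j+1)} .$$
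Lemma 2.1(a) gives $P(d_{n-j}>0)\le6(j+1)/(\delta^2n)$. The first claim follows by a union bound. Also, $\sum_{j=1}^\ell\mathbf 1\{d_{n-j}>0\}/j$ has mean $O(\ln^{-4}n)$, so the second claim follows by Markov's inequality.

(b) For $1\le j\le\ell$, part (a) gives
$$\sum_{t>n-j}d_t\le\frac j{\ln n},\qquad S_{n-j}=j-\sum_{t>n-j}d_t\ge\frac j2 .\tag{2.4}$$
It remains to treat $\sqrt n\le i\le n-\ell$. We use two facts.

First, if $\beta$ is small, then whp fewer than $n/3$ indices $t\in[1,n-1]$ have $S_t\le4\beta n$. Indeed, let $n_0,n_1,n_2$ count the entries equal to $0$, equal to $1$, and at least $2$. For the decreasing word and large $n$, (2.1) is at least
$$n_2!\,n_0^{n_1}(n_0-1)!\ge\frac{\delta^n\,n!}{3^n\,n}\ge\Big(\frac{\delta n}9\Big)^n .$$
There are at most $4^n$ words, and for each offending word (2.1) is at most $(4\beta)^{n/3}n^n$. So the offending words have probability at most $(36(4\beta)^{1/3}/\delta)^n$, which tends to $0$ for small $\beta$.

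Second, let $b=\lfloor n^{1/4}\rfloor$. For an interval $I$ of $b$ positions, put $\sigma(I)=\sum_{t\in I}\min(d_t,\ln^3n)$. By Lemma 2.1(b) with $y=\ln n$ and a union bound, whp
$$\sigma(I')\le\sigma(I)+o(b)\quad\text{whenever }I\text{ lies entirely before }I'.$$

Now suppose that $S_i<\beta i$ for some $\sqrt n\le i\le n/2$. Then $T_i\le(1+\beta)i$. So some $I\subset[1,i]$ has $\sigma(I)\le(1+\beta+o(1))b$, and all entries after $i$ are at most $8\ln^2n$. By the second fact, every interval of length $b$ after $i$ has degree sum at most $(1+2\beta)b$. Hence $S_t\le4\beta n$ for all $t\ge i$, which contradicts the first fact.

Suppose instead that $S_i<\beta(n-i)$ for some $n/2\le i\le n-\ell$. The entries after $i$ sum to more than $(1-\beta)(n-i)$, and each is at most $2\ln^2n$. So some $I'$ after $i$ has $\sigma(I')\ge(1-\beta-o(1))b$. Then every interval of length $b$ in $[1,i]$ has degree sum at least $(1-2\beta)b$. Hence $S_t\le S_i+2\beta n+b\le4\beta n$ for all $t\le i$, again a contradiction. ∎

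We collect the consequences needed later.

**Proposition 2.5.** *Let $2$ be abundant and put $C_1=2+1/\beta$. Fix $0<\eta\le1/2$, and let $k_0\le k=k(n)\le\ln n$. With probability at least $1-1/k-o(1)$, the event $G_k$ and the conclusions of Lemma 2.4 hold, and moreover:*

*(a) for $k\le i\le n^{1-\eta}$,*
$$S_i\ge\frac i2,\qquad p_i\le\frac{3\ln^2i}{i},\qquad\Lambda(i)-\Lambda(k)\le3\ln i,\qquad\frac{A(i)}{15\ln^2n}\le S_i\le A(i);$$

*(b) $p_i\le n^{-1/3}$ for $i\ge\sqrt n$, and $\Lambda(n)-\Lambda(n^{1-\eta})\le C_1\eta\ln n$.*

*Proof.* Lemma 2.3 with $d=L=2$ gives $T_i\ge2(1-\varepsilon_n)i$ in the range of (a). Hence $S_i\ge i/2$ and $T_i\le3S_i$, and $G_k$ gives the bound on $p_i$. It also gives $S_i/S_k\le12i/k$. Summing (2.3), we get
$$\Lambda(i)-\Lambda(k)\le\ln(12i/k)+2\ln(i/k)\le3\ln i .$$
The last claim of (a) follows from
$$T_i\le A(i)\le T_i+i\max_{j>i}d_j\le(1+4\ln^2n)T_i .$$

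By Lemma 2.4 and $G_k$, we have $p_i=O(n^{-1/2}\ln^2n)$ for $\sqrt n\le i\le n/2$, and $p_i=O(n^{-2/5}\ln^2n)$ for $i>n/2$. Summing (2.3) and using Lemma 2.4(b),
$$\Lambda(n-\ell)-\Lambda(n^{1-\eta})\le(1+1/\beta)\eta\ln n+O(\ln\ln n).$$
Finally, $\Lambda(n)-\Lambda(n-\ell)\le2/\ln n$ by Lemma 2.4(a) and (2.4). ∎

## 3 The Jordan Center

In this section, we prove part (a) of Theorem 1.6. For the first two lemmas, the degree word is fixed.

A random vector is *negatively associated* if any two bounded non-decreasing functions of disjoint sets of coordinates have non-positive covariance. We use two immediate consequences of the definition; see [18]. Non-decreasing functions of disjoint sets of coordinates again form a negatively associated vector. Also, $P(X_1<h,\dots,X_d<h)\le\prod_{j\le d}P(X_j<h)$.

**Lemma 3.1.** *For each $i<n$, the heights of the trees of $F_i$, listed in uniformly random order, are negatively associated.*

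*Proof.* The forest $F_{n-1}$ is a single node. Assume that the claim holds for the list $X=(X_1,\dots,X_S)$ of $F_i$, and put $d=d_i$. We may let step $i$ choose the first $d$ trees. The new tree then has height $Z=1+\max(X_1,\dots,X_d)$, or $Z=0$ if $d=0$. The vector $(Z,X_{d+1},\dots,X_S)$ is negatively associated. Since $X$ is exchangeable, the list of $F_{i-1}$ is obtained in law by inserting $Z$ among $X_{d+1},\dots,X_S$ at an independent uniform position $U$.

Let $f$ and $g$ be bounded non-decreasing functions of disjoint non-empty sets $I$ and $I'$ of coordinates of the new list. Given $U$, their covariance is non-positive. It remains to bound the covariance of $E[f\mid U]$ and $E[g\mid U]$.

Put $f_0=Ef(X_1,\dots,X_{|I|})$, and define $g_0$ likewise. If $U\notin I$, then $E[f\mid U]=f_0$. If $U\in I$ and $d\ge1$, then replacing $Z$ by $X_1\le Z$ shows that $E[f\mid U]\ge f_0$. If $U\in I$ and $d=0$, then replacing $Z=0$ by a coordinate of $X$ not used by $f$ shows that $E[f\mid U]\le f_0$. The same holds for $g$.

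Thus $E[f\mid U]-f_0$ and $E[g\mid U]-g_0$ have the same sign, and their product vanishes. So their covariance is non-positive. ∎

Let $M_i(h)$ be the expected number of trees in $F_i$ of height at least $h$. By Lemma 3.1 and a union bound, for $h\ge1$,
$$1-e^{-p_iM_i(h-1)}\ \le\ M_{i-1}(h)-(1-p_i)M_i(h)\ \le\ p_iM_i(h-1).\tag{3.1}$$
Indeed, the middle term is the probability that one of the $d_i$ chosen trees has height at least $h-1$.

The next lemma is the key step. It shows that $M_i$ decays geometrically wherever it is not too large, without locating where this happens.

**Lemma 3.2.** *Let $w_k,\dots,w_{n-1}\ge0$. Assume that*

- *for $k<i<n$, we have $p_i\le1/80$ and $w_{i-1}\ge(1+p_i/100)w_i+p_i^2$;*
- *for $k\le i<n$, we have $w_i\ge1/S_i$ or $M_i(1)\le S_i/2$.*

*Then, for $k\le i<n$ and $h\ge1$,*
$$M_i(h-1)\ge\tfrac{21}{20}M_i(h)-w_iM_i(h)^2 .\tag{3.2}$$

*Proof.* Since $M_i$ is non-increasing, (3.2) holds whenever $w_iM_i(h)\ge1/20$. For $h=1$, we have $M_i(0)=S_i$, and either $M_i(1)\le S_i/2$ or $w_iM_i(1)\ge1/2$. So (3.2) holds for $h=1$ and every $i$. It also holds for $i=n-1$, where its right side vanishes.

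Assume (3.2) for some $i>k$, and let $h\ge2$. Write
$$x=M_i(h),\quad y=M_i(h-1),\quad z=M_i(h-2),\quad x'=M_{i-1}(h),\quad y'=M_{i-1}(h-1).$$
Put $p=p_i$, $\psi_j(u)=\frac{21}{20}u-w_ju^2$ and $\mu=(1-p)x+py$. By (3.1),
$$(1-p)x\le x'\le\mu,\qquad y'\ge(1-p)y+1-e^{-pz}.$$
We must show $y'\ge\psi_{i-1}(x')$, and we may assume $w_{i-1}x'<1/20$.

If $y\ge\frac{11}{10}x$, then $\mu\le(\frac{10}{11}+\frac1{80})y$. Hence $\frac{21}{20}x'\le\frac{79}{80}y\le y'$, and we are done.

Now let $x\le y<\frac{11}{10}x$. Then $y\le2x'$, so $w_iy\le w_{i-1}y\le1/10$. In particular, $\psi_{i-1}$ is increasing on $[0,y]$, and it suffices to show $y'\ge\psi_{i-1}(\mu)$. We also have $0\le\psi_i(y)\le\sqrt2\,\mu$. The induction hypothesis gives $y\ge\psi_i(x)$ and $z\ge\psi_i(y)$. Using $1-e^{-u}\ge u-u^2/2$, we obtain
$$\begin{aligned}y'&\ge(1-p)\psi_i(x)+p\,\psi_i(y)-p^2\mu^2\\&=\psi_i(\mu)-w_i\,p(1-p)(y-x)^2-p^2\mu^2\\&\ge\tfrac{21}{20}\mu-\Big(w_i+\frac{p\,w_i}{100}+p^2\Big)\mu^2\ \ge\ \psi_{i-1}(\mu).\end{aligned}$$
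This completes the induction. ∎

*Proof of Theorem 1.6, part (a).* Fix $k\ge k_0$ and let $n\to\infty$. We first establish two properties of the degree word.

Apply Proposition 2.5 with $\eta=1/C_1$. On its event, $\Lambda(i)-\Lambda(k)\le8\ln i$ for all $i\ge k$. Define
$$w_{n-1}=n^{-3/4},\qquad w_{i-1}=(1+p_i/100)w_i+p_i^2+i^{-7/4}.$$
Then $w_i\ge(i+1)^{-3/4}\ge1/S_i$ for $k\le i\le n-\ell$. For $i>n-\ell$, we have $M_i(1)\le\sum_{t>i}d_t\le S_i/2$ by (2.4). Also $p_i\le1/80$ for $i>k$. So Lemma 3.2 applies. Unrolling the recursion gives, for large $n$,
$$w_k\le n^{-3/4+0.08}+\sum_{k<i<n}\big(p_i^2+i^{-7/4}\big)i^{0.08}\le k^{-1/2}.$$
Here we used $p_i\le3\ln^2i/i$ for $i\le\sqrt n$, and $\sum_{i>\sqrt n}p_i^2\le8n^{-1/3}\ln n$. By (3.2), we get the first property:
$$M_k(h-1)\ge\tfrac{41}{40}M_k(h)\quad\text{whenever }h\ge1\text{ and }M_k(h)\le3\ln k .\tag{3.3}$$

The second property concerns the first $k$ nodes. If $d_t>d_1$, then $Q_{1,t}\ge d_t/d_1$. By Lemma 2.1(a), with probability at least $1-1/k$ we have $d_t\le k^2d_1$ for all $t\le k$, and hence $T_k\le k^3d_1$.

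Outside a further event of probability $o(1)$, we also have $S_j\ge j$ for all $j\le k$. Indeed, if $T_k>k^5$, then $d_1>k^2$. If $T_k\le k^5$, then Lemma 2.3 with $d=2$ and $L=k^4$ shows that $d_1,\dots,d_k\ge2$. Now (2.3) gives
$$\Lambda(k)\le1+\ln(S_k/S_1)+\sum_{j=2}^k\frac1j\le1+4\ln k .\tag{3.4}$$

Thus (3.3), (3.4) and $S_k\ge k/2$ hold with probability at least $1-2/k-o(1)$. Fix such a word. Let $h_0\ge0$ be the largest integer with $M_k(h_0)\ge3\ln k$; it exists since $M_k(0)=S_k$. Put $g=\lceil100\ln k\rceil$ and $R=9\ln k+1$. We make three observations.

1. By (3.3), $M_k(h_0+1+g)\le3\ln k\cdot(40/41)^g\le1/k$. So with probability at least $1-1/k$, all trees of $F_k$ have height at most $h_0+g$.
2. Split the randomly ordered trees of $F_k$ into two groups of at least $S_k/3$ trees each. By Lemma 3.1, a group has no tree of height at least $h_0$ with probability at most $e^{-M_k(h_0)/3}\le1/k$. So with probability at least $1-2/k$, two different trees have height at least $h_0$.
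3. By (2.2) and (3.4), every $v\le k$ satisfies $Ee^{\operatorname{depth}(v)}\le e^{(e-1)\Lambda(k)}\le6k^7$. So with probability at least $1-6/k$, the roots of all trees of $F_k$ have depth at most $R$.

Assume that all three events occur. Then $h_0\le H_n\le h_0+g+R$. Let $v$ be a Jordan center. One of the two trees in the second observation does not contain $v$, and the path from $v$ to its deepest node passes through its root. So the eccentricity of $v$ is at least $\operatorname{depth}(v)-R+h_0$. It is also at most $H_n$, the eccentricity of the source. Hence
$$\operatorname{depth}(v)\le g+2R<120\ln k .$$
Moreover, $m_n$ lies in $[h_0,h_0+g+R]$, since $9/k<1/2$.

Thus both $P(J_n\ge120\ln k)$ and $P(|H_n-m_n|\ge120\ln k)$ are at most $11/k+o(1)$. Taking $k=\lfloor e^{K/120}\rfloor$ proves the claim when this number is at least $k_0$. Smaller $K$ are covered by the choice of $C$. ∎

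## 4 The Height

We now prove parts (b) and (c) of Theorem 1.6. Again, we begin with fixed degree words. For a fixed integer $m$, define the blocks and their masses by
$$I_j=\{i:\ n^{(j-1)/m}<i\le n^{j/m}\},\qquad\Lambda_j=\sum_{i\in I_j}p_i\qquad(1\le j\le m).$$

**Lemma 4.1.** *Fix $0<\theta_1\le\dots\le\theta_m$. For any sequence of degree words, whp*
$$H_n\le\sum_{j=1}^m\frac{m^{-1}\ln n+\Lambda_j(e^{\theta_j}-1)}{\theta_j}+o(\ln n).$$

*Proof.* Call the $j$-th numerator $c_j$, and let $N_j(v)$ be the number of proper ancestors of $v$ in $I_j$. By (2.2), Markov's inequality for exponential moments, and a union bound, whp
$$\sum_{r\le j}\theta_rN_r(u)\le\sum_{r\le j}c_r+\sqrt{\ln n}\qquad\text{for all }j\le m\text{ and all }u\le n^{j/m}.$$
For an arbitrary node $v$, apply this to the last node $u\le n^{j/m}$ on the path from the root to $v$. This gives the same inequality for $v$, with $\theta_m$ added on the right. Multiply the $j$-th inequality by $1/\theta_j-1/\theta_{j+1}\ge0$, where $1/\theta_{m+1}:=0$, and sum over $j$. Since $\operatorname{depth}(v)\le1+\sum_jN_j(v)$, the lemma follows. ∎

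We need two elementary facts. First, for $\gamma>0$ the infimum defining $\alpha(\gamma)$ is attained at the unique $\theta=\theta(\gamma)$ with
$$\gamma(\theta e^\theta-e^\theta+1)=1,\qquad\text{and then}\qquad\alpha(\gamma)=\gamma e^{\theta}.\tag{4.1}$$
The function $\theta(\gamma)$ is decreasing. Second, $\Psi$ is continuous under uniform convergence of non-decreasing $2$-Lipschitz functions. Indeed, the concave majorants converge uniformly, so their derivatives, which lie in $[0,2]$, converge almost everywhere.

**Proposition 4.2.** *Consider a sequence of degree words such that $\Lambda(n^x)/\ln n\to\lambda(x)$ on $[0,1]$, where $\lambda$ is $2$-Lipschitz. Assume that for each $\eta>0$ and all large $n$,*
$$S_i\ge i/2\quad\text{and}\quad p_i\le3\ln^2n/i\qquad(n^\eta\le i\le n^{1-\eta}).$$
*Then $H_n/\ln n\to\Psi(\lambda)$ in probability.*

*Proof.* Let $\lambda^{(m)}$ interpolate $\lambda$ linearly between the points $j/m$. Let $\gamma_1,\dots,\gamma_m$ be its slopes, and let $\hat\gamma_1\ge\dots\ge\hat\gamma_m$ be the slopes of its least concave majorant. On each maximal linear piece of the majorant, the $\gamma_j$ have average equal to the slope of the piece. On each initial part of the piece, their average is at most this slope. In particular, $\hat\gamma_j=0$ implies $\gamma_j=0$. Put $\theta_j=\theta(\hat\gamma_j)$ if $\hat\gamma_j>0$.

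For the upper bound, apply Lemma 4.1 with these $\theta_j$, using an arbitrarily large common value where $\hat\gamma_j=0$. Since $\theta_j$ is constant on each piece, we may replace $\gamma_j$ by $\hat\gamma_j$ in the resulting sum. This gives $H_n/\ln n\le\Psi(\lambda^{(m)})+o(1)$ whp. Now let $m\to\infty$.

For the lower bound, we use the second moment method. Put
$$\mathcal I(v,\gamma)=v\ln(v/\gamma)-v+\gamma=\sup_{\theta}\big(\theta v-\gamma(e^\theta-1)\big),\qquad\mathcal I(0,0)=0 .$$
Let $v_j=\gamma_je^{\theta_j}$ if $\hat\gamma_j>0$, and $v_j=0$ otherwise. In the first case, (4.1) gives $\mathcal I(v_j,\gamma_j)=\gamma_j/\hat\gamma_j$. The averaging properties above therefore yield
$$\frac1m\sum_{j=1}^mv_j=\Psi(\lambda^{(m)}),\qquad\sum_{r\le j}\mathcal I(v_r,\gamma_r)\le j\quad(1\le j\le m).$$
Taking $\theta=\ln m$ in the supremum also shows that $v_j\le3m/\ln m$.

Fix $0<\varepsilon<1$, put $j_0=\lceil2/\varepsilon\rceil$, and let $m>j_0$. Set
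$$u_j=(1-\varepsilon)v_j+\varepsilon\gamma_j,\qquad N_j=\lfloor u_jm^{-1}\ln n\rfloor .$$
By convexity, $\mathcal I(u_j,\gamma_j)\le(1-\varepsilon)\mathcal I(v_j,\gamma_j)$. Let $i_1=\lfloor n^{(m-1)/m}\rfloor$ and condition on $F_{i_1}$. Call a tree of $F_{i_1}$ *good* if its root has exactly $N_j$ ancestors in $I_j$ for each $j_0\le j<m$. Let $X$ be the number of good trees.

For these $j$, we have $q_j:=\max_{i\in I_j}p_i\le n^{-(j-1)/m+o(1)}$. By (2.2) and Stirling's formula, the probability $\pi_j$ that a given tree meets the condition in $I_j$ satisfies
$$\pi_j\ge\frac{(\Lambda_j-N_jq_j)^{N_j}}{N_j!}\prod_{i\in I_j}(1-p_i)=n^{-\mathcal I(u_j,\gamma_j)/m+o(1)}.$$
(If $\gamma_j=0$, then $N_j=0$ and the fraction is $1$.) Since $(1-\varepsilon)j\le j-2$ for $j\ge j_0$,
$$\pi_{j_0}\cdots\pi_j\ge n^{-(j-2)/m-o(1)}.\tag{4.2}$$
With $\pi=\pi_{j_0}\cdots\pi_{m-1}$, we get $EX=S_{i_1}\pi\to\infty$.

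Next, follow two different trees of $F_{i_1}$ through the steps $i_1,i_1-1,\dots$. They merge when both are chosen in the same step. As long as they are separate, step $i$ chooses

- neither of them with probability at most $(1-p_i)^2$;
- a specified one but not the other with probability $p_i(1-p_i)S_i/(S_i-1)$;
- both of them with probability at most $p_i^2$.

Suppose that they enter $I_j$ separately. Since $N_j=O(\ln n)$ and $S_i\ge n^{1/m}/2$ in this block, the probability that they stay separate and both meet the condition in $I_j$ is at most $(1+o(1))\pi_j^2$. The probability that the first meets the condition and they merge in $I_j$ is at most $\pi_jN_jq_j$, because the merger must occur at one of its $N_j$ ancestors there. After merging, they share all ancestors. Hence both are good with probability at most
$$(1+o(1))\,\pi^2\Big(1+\sum_{j=j_0}^{m-1}\frac{N_jq_j}{\pi_{j_0}\cdots\pi_j}\Big)=(1+o(1))\,\pi^2,$$
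where we used (4.2).

By Chebyshev's inequality, $X>0$ whp. In that case,
$$\frac{H_n}{\ln n}\ge\frac1m\sum_{j=j_0}^{m-1}u_j-o(1)\ge(1-\varepsilon)\Psi(\lambda^{(m)})-\frac{3j_0}{\ln m}-o(1).$$
Let $m\to\infty$ and then $\varepsilon\to0$. ∎

*Proof of Theorem 1.6, parts (b) and (c).* Apply Proposition 2.5 with $k=\lceil\ln\ln n\rceil$ and a small $\eta$. For $k<i\le n^{1-\eta}$, the error terms in (2.3) have a bounded sum. Also $\Lambda(k)\le k$ and $D_1\le A(k)\le kD_1$. Hence whp, uniformly in $k\le i\le n^{1-\eta}$,
$$\Lambda(i)=\ln\frac{A(i)}{D_1}+\sum_{k<j\le i}\frac1{S_j}+O(\ln\ln n).$$
If $d$ is abundant, Lemma 2.3 with $L=d$ gives $S_j\ge(d-1-o(1))j$ in this range. The indices beyond $n^{1-\eta}$ contribute at most $C_1\eta\ln n$ to $\Lambda$. Since $\eta$ is arbitrary, whp and uniformly on $[0,1]$,
$$\lambda_n(x)-o(1)\le\frac{\Lambda(n^x)}{\ln n}\le\lambda_n(x)+\frac x{d-1}+o(1).\tag{4.3}$$

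As $\lambda_n(1)\le1$, Lemma 4.1 with $m=1$ gives the upper bound in (b). If $D_1=d$, then $\lambda_n(x)\to x$ and $S_j\le(d-1)j+1$. So the upper bound in (4.3) is attained up to $o(1)$, and Proposition 4.2 applies with $\lambda(x)=dx/(d-1)$. This proves (b).

If every $d$ is abundant, (4.3) shows that $\Lambda(n^x)/\ln n-\lambda_n(x)\to0$ uniformly, in probability. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\lambda_n$ converges uniformly. Along it, Proposition 4.2 and the continuity of $\Psi$ give (c). ∎

## 5 Simple Families

In a simple family, the tree is uniform given its degree list. To apply Theorem 1.6, we only have to check abundance.

**Lemma 5.1.** *Let $d\ge2$ and $\varphi_d>0$. There is a $\delta>0$ such that $\sum_{D_i\ge d}D_i\ge\delta n$ whp.*

*Proof.* The weight of a word is $\prod_i\varphi_{d_i}$ times (2.1). Let $\delta$ be small and $m=\lceil\delta n\rceil$. If the inequality fails, the entries less than $d$ sum to at least $n/2$. So some $j\in\{1,\dots,d-1\}$ occurs at least $n/(2d^2)$ times. Let $B_j$ be the set of such words; we may assume $\varphi_j>0$.

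Given a word in $B_j$, select $dm$ entries equal to $j$. Replace the first $jm$ of them by $d$ and the others by $0$. This keeps the total sum and decreases no $S_i$. So the weight is multiplied by at least $(\varphi_d^{\,j}\varphi_0^{\,d-j}/\varphi_j^{\,d})^m$.

There are at least $(n/(2d^3m))^{dm}$ selections. Conversely, a resulting word has at most $dm$ entries equal to $d$. The original word and the selection are determined by specifying which entries $d$ and which entries $0$ are new. This can be done in at most
$$2^{dm}\binom n{(d-j)m}\le2^{dm}(en/m)^{(d-1)m}$$
ways. Comparing total weights gives $P(B_j)\le(C'm/n)^m$, where $C'$ depends only on $d$ and the weights. For small $\delta$, this tends to $0$. ∎

*Proof of Theorem 1.2 and Theorem 1.3, parts (a) and (b).* By Lemma 5.1 and a diagonal argument, there are sets of degree lists of probability $1-o(1)$ with the following property: along any sequence of lists chosen from them, every $d\ge2$ with $\varphi_d>0$ is abundant. If the degrees are unbounded, then every $d\ge2$ is abundant. Applying Theorem 1.6 to a worst list for each $n$ gives Theorem 1.2 and the limits in Theorem 1.3(a) and (b).

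Finally, $\hat\lambda_n'$ takes values in $[0,1]$ and has integral $\lambda_n(1)=\gamma_n+o(1)$. By concavity, $\alpha(\gamma)\ge e\gamma$ on $[0,1]$. Together with Jensen's inequality, this gives
$$e\lambda_n(1)\le\Psi(\lambda_n)\le\alpha(\lambda_n(1)),$$
which is the remaining claim. ∎

*Proof of Theorem 1.3, part (c).* If the largest degree is $d<\infty$, then by [6] the ratio $\tau_n/n!$ is of order $\rho^{-n}n^{-(d-2)/(d-1)}$. So $\gamma=d/(d-1)$, and (c) follows from (a).

Assume now that the degrees are unbounded. Multiplying all weights by $\rho$ does not change the random tree, so we may take $\rho=1$. Put $\tau(z)=\sum_n\tau_nz^n/n!$ and $\gamma_+=\max(\gamma,0)$. As $z\uparrow1$,
$$\tau'(z)=(1-z)^{-\gamma_++o(1)}.$$
If $\gamma>1$, we would also have $\tau(z)=(1-z)^{1-\gamma+o(1)}$. This contradicts $\tau'=\varphi(\tau)\ge\varphi_d\tau^d$ for a large $d$ with $\varphi_d>0$. So $\gamma\le1$. Hence $\tau_n/n!$ is bounded, $\tau(z)=(1-z)^{o(1)}$, and
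$$(\ln\tau)'(z)=(1-z)^{-\gamma_++o(1)}.\tag{5.1}$$

Fix $0<x<1$ and let $i=\lfloor n^x\rfloor$. A tree with $S_i=s$ consists of a tree on $1,\dots,i$ with $s$ vacant child positions, together with an ordered forest of $s$ increasing trees. Let $b_{i,s}$ be the total weight of the possible first parts. Then
$$\tau^{(i)}(z)=\sum_sb_{i,s}\tau(z)^s,\qquad P(S_i=s)=\frac{(n-i)!}{\tau_n}\,b_{i,s}\,[z^{n-i}]\tau(z)^s .$$
Put $z_0=1-i/n$. We use the three bounds
$$[z^{n-i}]\tau(z)^s\le z_0^{\,i-n}\tau(z_0)^s,\qquad\tau^{(i)}(1-y)=O(i!\,y^{-i-1}),\qquad\binom ni\Big(\frac in\Big)^iz_0^{\,n-i}\ge\frac1{n+1}.$$
For $y\in\{i/(2n),\,2i/n\}$, they give
$$E\Big[\Big(\frac{\tau(1-y)}{\tau(z_0)}\Big)^{S_i}\Big]\le\frac{(n-i)!}{\tau_n}\,z_0^{\,i-n}\,\tau^{(i)}(1-y)\le\Big(\frac i{ny}\Big)^in^{O(1)}.$$
Since $e^{1/2}<2<e$, Markov's inequality shows that whp
$$S_i\ln\frac{\tau(1-i/(2n))}{\tau(z_0)}\le i\qquad\text{and}\qquad S_i\ln\frac{\tau(z_0)}{\tau(1-2i/n)}\ge\frac i2 .$$
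By (5.1), both logarithms equal $(i/n)^{1-\gamma_++o(1)}$. Thus $S_i=n^{1-\gamma_++\gamma_+x+o(1)}$ whp, and by Proposition 2.5 the same holds for $A(i)$.

It follows that $\lambda_n(x)-\lambda_n(x')\to\gamma_+(x-x')$ in probability for all $x,x'\in(0,1)$. Since $\lambda_n$ is $1$-Lipschitz and vanishes at $0$, we get $\lambda_n(x)\to\gamma_+x$ uniformly, in probability. Part (b) now gives the claim. ∎

We end with the example announced in Remark 1.5.

**Example 5.2.** Start with $\varphi_0=\varphi_1=\varphi_2=1$ and all other weights zero. Suppose that finitely many positive weights have been chosen. By Theorem 1.3(a), we can choose $n_j$ so large that $n_j-1$ exceeds all degrees used so far and $H_{n_j}\ge2\ln n_j$ with probability at least $1-1/j$.

Now choose $\varphi_{n_j-1}$ so that the stars carry exactly half of the total weight at size $n_j$. Later choices do not affect trees of this size. In the resulting family,
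$$P(H_{n_j}=1)=\tfrac12,\qquad P(H_{n_j}\ge2\ln n_j)\to\tfrac12 .$$

**Remark 5.3.** The example shows that some conditioning is needed in Theorem 1.2(b). We do not know whether it suffices to condition on the degree list instead of the degree word. By Theorem 1.3, it does suffice for the first-order term.
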